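# SELF-CALIBRATING SEARCH WITH AN UNKNOWN SWEEP WIDTH AMONG POISSON FALSE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary target is sought with a sensor of unknown sweep width. False targets form a Poisson process of known constant density on a region of infinite measure. They share an exponential detection function with the target, and identification times have finite means. We construct a plan which estimates the sweep width from its own false contacts. Its mean time to find the target exceeds that of the best plan which knows the sweep width and identifies contacts at once by at most an absolute constant times the mean time to meet and identify one false target. This holds for every target density and every sweep width. With instantaneous identification the bound is best possible up to the constant. Under a standard condition on identification, a similar bound holds against all plans. We also find the exact factor by which false targets can *shorten* an optimal search when the sweep width has a prior distribution with finite mean and finite mean reciprocal. For a gamma prior of shape $\nu>1$ this factor is $\nu/(\nu-1)$.

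## 1. Introduction

Stone, Stanshine and Persinger [11, §5] end their study of search among Poisson false targets with a sensor whose sweep width is fixed but unknown. They average the detection functions over a prior and then apply their theory for a known sensor. Without false targets this is exact, and it is the problem treated by Richardson and Belkin [8]. When one sweep width governs both the target and the false targets, however, averaging changes the model. The false contacts are then observations on the sensor, and they are not independent of the detection of the target. This paper determines how much those observations are worth.

We use the model of the example in [11, §5], with an arbitrary target density $f$ on a region $R$ of infinite measure in Euclidean space. False targets form a Poisson process on $R$, independent of the target, with known constant density $\delta>0$. Applying a broad search effort density $m$ takes time $\int_R m(x)\,dx/U$, where $U>0$ is constant.

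Every object, true or false, has an independent exponential *threshold* with rate $\Omega$, the sweep width. It becomes a contact when the effort density at its location reaches its threshold. Thus the detection function is $1-e^{-\Omega z}$.

Identifying a contact requires an independent random amount of effort, applied at rate $\Lambda$. Its distribution function is $a$ for the target and $A$ for a false target. Put $\alpha(w)=\int_0^w(1-A(u))\,du$. The mean identification times are $\tau=\alpha(\infty)/\Lambda$ for a false target and $\tau_1$ for the target. Both are assumed finite, and they may be zero. For comparison with plans that postpone or interrupt investigations, we use the condition

$$\alpha(w)\ge \alpha(\infty)\,a(w)\quad\text{for } w\ge0. \tag{1.1}$$

It follows from condition (c) of (2.2) in [11], that $\alpha/a$ is nonincreasing, and it holds in the example of [11, §5].

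A *plan* is a measurable rule which allocates both kinds of effort on the basis of the observed history and an independent randomization. The history includes the location of each contact and the effort density at which it appeared. Let $T$ be the total time to contact and identify the target. Until the target is contacted, a plan behaves as it would if only false targets were present. We call the latter process the *target-free run*.

Call $\xi=(x,z)\in R\times[0,\infty)$ an *element*, and say that it is *swept* when $m(x)$ reaches $z$. Define two measures on elements by

$$dP=f(x)\,\Omega e^{-\Omega z}\,dx\,dz,\qquad dC=\Big(\frac1U+\delta\tau\,\Omega e^{-\Omega z}\Big)dx\,dz .$$

These are the detection probability and the expected time associated with sweeping. Their ratio is the *price*

$$q(\xi)=\frac{e^{\Omega z}/(U\Omega)+\delta\tau}{f(x)}. \tag{1.2}$$

For known $\Omega$, the plan of [10] and [11, Theorem 4.2] sweeps elements in order of increasing price and identifies each contact at once. Its mean time is $\mu(\Omega)+\tau_1$, where

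$$\mu(\Omega)=\iint_{q(\xi)<q(\xi')}dC(\xi)\,dP(\xi')=\frac12\iint\min\{q(\xi),q(\xi')\}\,dP(\xi)\,dP(\xi'). \tag{1.3}$$

For any plan, let $s(\xi)\le\infty$ be the broad search time at which its target-free run sweeps $\xi$. Call $(\xi,\xi')$ an *inversion* if $s(\xi)<s(\xi')$ and $q(\xi)>q(\xi')$. Put

$$I=\iint_{\text{inversions}}\Big(1-\frac{q(\xi')}{q(\xi)}\Big)\,dC(\xi)\,dP(\xi').$$

**PROPOSITION 1.1.** (i) *Suppose that a plan never idles, identifies each contact at once, and makes no use of the durations of the investigations. Then $E_\Omega T=\mu(\Omega)+\tau_1+E_\Omega I$.*

(ii) *If (1.1) holds, every plan, even one which knows $\Omega$, has $E_\Omega T\ge\mu(\Omega)$.*

*Proof.* (i) A target with location and threshold $\xi'$ is contacted at broad search time $s(\xi')$. This is a stopping time of the target-free run, in which the number of contacts has compensator $\delta\int(1-e^{-\Omega m})\,dx$. The elements swept at any one broad search time form a null set. Hence

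$$E_\Omega T-\tau_1=E_\Omega\iint_{s(\xi)<s(\xi')}dC(\xi)\,dP(\xi').$$

Writing $q=q(\xi)$ and $q'=q(\xi')$, we have

$$dC(\xi)=\min(q,q')\,dP(\xi)+(1-q'/q)^+\,dC(\xi).$$

The second term contributes $I$. By symmetry the first contributes at most $\mu(\Omega)$, and exactly $\mu(\Omega)$ if $P$-almost every element is swept. In the remaining case the double integral is infinite, so the identity still holds.

(ii) Fix a total time $t$. Let $\mathcal S$ be the set swept by time $t$ in the target-free run. Let $w(\xi)$ be the investigation effort which the plan would give by time $t$ to an added object at $\xi$ that is never identified. Then $\Pr\{T\le t\}\le E\int_{\mathcal S}a(w)\,dP$.

The Mecke formula [6, Theorem 4.1] expresses an expected sum over Poisson points as the integral, against their intensity, of the expected contribution of one added point. Applied to the investigation times of the target-free run, it gives

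$$t\ge E\int_{\mathcal S}\Big(\frac1U+\delta\,\Omega e^{-\Omega z}\,\frac{\alpha(w)}{\Lambda}\Big)dx\,dz .$$

For $r>0$, (1.1) implies $fa(w)-\delta\alpha(w)/(\Lambda r)\le(f-\delta\tau/r)^+$. Therefore

$$\Pr\{T\le t\}-t/r\le\int(1-q/r)^+\,dP.$$

Taking $t=t(r)=\int_{q\le r}q\,dP$, we obtain $\Pr\{T>t(r)\}\ge P\{q>r\}$. Integration with respect to the continuous nondecreasing function $t(r)$ gives (ii). ∎

## 2. Summary

Section 3 defines a plan which uses $f$, $U$, $\delta$ and $\tau$, but needs no prior or bound for $\Omega$. Theorem 4.1 shows that, in the model of §1, it satisfies

$$E_\Omega T\le\mu(\Omega)+\tau_1+c_1\Big(\frac1{U\delta\Omega}+\tau\Big) \tag{2.1}$$

for all $f$ and $\Omega$, where $c_1$ is an absolute constant. Here $1/(U\delta\Omega)$ is the mean time between false contacts on unsearched ground. Spreading the target distribution over $N$ times the area multiplies $\mu(\Omega)$ by $N$ and leaves the bound on the loss unchanged. Theorem 4.2 shows that a loss of order $1/(U\delta\Omega)$ is unavoidable, already for a circular normal target and instantaneous identification.

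Section 5 gives $\Omega$ a prior with $E\Omega$ and $E\Omega^{-1}$ finite. Theorem 5.1 finds the exact worst-case factor lost by a broad search which ignores the contacts. Corollary 5.2 concludes that false targets can reduce the optimal mean time by any factor short of this one, even though each must be investigated. In the example of [11, §5], sufficiently sparse false targets save an amount of time proportional to the area of the search once that area is large.

Feedback from false contacts was studied for a known sensor by Dobbie [3] and in the semiadaptive plans of Stone [9, §6.6]. Richardson and Belkin [8] treat mainly gamma priors with normal or uniform targets, without false targets. We know of no earlier guarantee for a search which learns its sweep width.

The closest methods come from scheduling. Krishnasamy et al. [4] obtain bounded regret in learning a priority rule. Their constant depends on the instance, and the priorities must be separated. In (2.1) the prices form a continuum and the constant is universal. Merlis et al. [7] express excess cost as a sum over wrongly ordered pairs, and Proposition 1.1(i) is a continuous form of that device. Biasing an index toward informative actions goes back to the bandit literature [5]. The point particular to our problem is that a bias *quadratic* in the effort density makes the loss uniform in $f$. Without the bias, the same plan has unbounded loss (§6).

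## 3. The plan and two estimates

Measure area in units of $1/\delta$, measure effort density as time per unit area, and rename $U\delta\Omega$ as $\Omega$. Then $U=\delta=1$.

We may also take $R=(0,\infty)$ with $f$ nonincreasing. To do so, replace a point $x$ by its *area coordinate*

$$|\{y:f(y)>f(x)\}|+|\{y:f(y)=f(x),\ \|y\|<\|x\|\}|.$$

Points where this is infinite have $f=0$ and are not searched. On the remaining points the coordinate carries Lebesgue measure to Lebesgue measure on $(0,\infty)$, and $f$ is almost everywhere a nonincreasing function of it.

The *self-calibrating plan* identifies every contact at once. Its broad search proceeds as follows.

(a) *Opening.* Use $m(x,s)=s/(1+x)^2$ until the 512th contact. Let $S$ be the broad search time of that contact.

(b) *Estimation.* Let $n$ run through $512,1024,2048,\dots$. At the $n$th contact, let $z_1,\dots,z_n$ be the effort densities at which the contacts appeared, and let $m$ be the current density. Solve for $\omega$ in

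$$\sum_{j=1}^n e^{-\omega z_j}=\frac12\int\big(1-e^{-2\omega m(x)}\big)\,dx. \tag{3.1}$$

The left side decreases from $n$ to $0$ and the right side increases from $0$, so there is a unique root $\tilde\omega_n$. Let $\omega_n$ be the point of $[1/(nS),\,n/S]$ nearest to it.

(c) *Stage $n$.* Until the $2n$th contact, sweep the remaining elements in increasing order of

$$\hat q(x,z)=\frac{\omega_n^{-1}\exp\big(\omega_nz+\omega_n^2z^2/\sqrt n\big)+\tau}{f(x)}. \tag{3.2}$$

Precisely, raise a level $r$, and keep $m(x)$ equal to the larger of its value at the start of the stage and $\sup\{z:\hat q(x,z)\le r\}$. The supremum is taken as $0$ for an empty set, and it is at most $rf(x)$. Thus $\int m$ is finite, continuous in $r$ and unbounded, so the stage can be parametrized by broad search time. A stage may last forever. At all times $m$ is nonincreasing in $x$.

The plan is unaffected by a change in the unit of time. For its analysis we therefore take $\Omega=1$. We work in the target-free run and write $\lesssim$ for inequality up to an absolute constant.

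The number of contacts has the continuous compensator $\Gamma(s)=\int(1-e^{-m(x,s)})\,dx\le s$. It is therefore a unit Poisson process evaluated at $\Gamma(s)$ [2, §7.4]. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of that process, extended beyond $\Gamma(\infty)$ if necessary. Then $\Gamma=\Gamma_n$ at the $n$th contact, and $\Gamma\le\Gamma_{2n}$ throughout stage $n$. Put

$$H_n=\max\{\omega_n,\ 1/\omega_n,\ \sqrt n\,|\omega_n-1|,\ \Gamma_{2n}/n\}$$

if stage $n$ is reached, and $H_n=0$ otherwise.

**LEMMA 3.1.** $EH_n^{42}\lesssim1$, *uniformly in $n$, $f$ and $\tau$.*

*Proof.* Since $\Gamma_n$ is gamma distributed with shape $n\ge512$, the variables $\Gamma_{2n}/n$ and $n/\Gamma_n$ have bounded moments of order 504. During the opening, $(\sqrt s-1)/2\le\Gamma(s)\le s$. Hence $\Gamma_{512}\le S\le(1+2\Gamma_{512})^2$, and $V=\max(S,1/S)$ has a finite moment of order 504.

Fix $\omega\in[1/2,3/2]$ and define

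$$\psi_x(u)=\int_0^{m(x)}ue^{-(u+\omega)z}\,dz=E_W\big[1-e^{-u\min(m(x),W)}\big],$$

where $W$ is an auxiliary exponential variable with rate $\omega$. The right side of (3.1) is $\int\psi_x(\omega)\,dx$.

The difference $M(\omega)=\sum_j e^{-\omega z_j}-\int\psi_x(1)\,dx$ is a martingale in broad search time. Stopped at the $n$th contact, it has quadratic variation at most $n$. The Burkholder–Davis–Gundy inequality gives $E|M(\omega)|^{504}\lesssim n^{252}$.

Differentiating $\psi_x$ and keeping only the event $1\le W\le2$, we find an absolute constant $c>0$ such that

$$\psi_x'(u)\ge c\min(m(x),1)\ge c\,(1-e^{-m(x)})\quad\text{for }1/2\le u\le3/2.$$

Let $0<\varepsilon\le1/2$. The left side of (3.1) minus the right side is then at most $M(1+\varepsilon)-c\varepsilon\Gamma_n$ at $\omega=1+\varepsilon$. It is at least $M(1-\varepsilon)+c\varepsilon\Gamma_n$ at $\omega=1-\varepsilon$. This difference is decreasing in $\omega$, so $|\tilde\omega_n-1|>\varepsilon$ forces $|M(1\pm\varepsilon)|\ge c\varepsilon\Gamma_n$ for one of the signs. By the Markov and Cauchy–Schwarz inequalities,

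$$\Pr\{\text{stage } n\text{ is reached},\ |\tilde\omega_n-1|>\varepsilon\}\lesssim(\varepsilon\sqrt n)^{-252}. \tag{3.3}$$

Let $B$ be the event that stage $n$ is reached and either $|\tilde\omega_n-1|>1/2$ or $V>n/2$. Then $\Pr B\lesssim n^{-126}$. If the stage is reached outside $B$, then $\omega_n=\tilde\omega_n\in[1/2,3/2]$, and (3.3) gives the required moment. On $B$, the first three entries of $H_n$ are at most $n^{3/2}V$, and

$$E[(n^{3/2}V)^{42};B]\le n^{63}(EV^{84})^{1/2}(\Pr B)^{1/2}\lesssim1.\qquad∎$$

The second estimate holds on every sample path. For $f(x')>0$ and an integer $i\ge1$, define

$$J_n(x',i)=\int_{i-1}^{i}dz'\int\Big(1-\frac{q(x',z')}{q(\xi)}\Big)dC(\xi).$$

The inner integral is over the elements $\xi$ swept in stage $n$ for which $(\xi,(x',z'))$ is an inversion. Also put

$$\bar x_i(x')=\sup\{x:f(x)\ge e^{-2i}f(x')\}\ \ge x'.$$

**LEMMA 3.2.**

$$J_n(x',i)\lesssim(1+\tau)\,i^{14}H_n^{42}\Big[\frac1{\sqrt n}+\min\Big\{\frac n{x'},\ 1,\ \frac{\bar x_i(x')}n\Big\}\Big].$$

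*Proof.* Assume that the stage is reached. Write $\omega=\omega_n$, $H=H_n\ge1$ and $\bar x=\bar x_i(x')$. Put

$$K=iH^3,\qquad\varepsilon=3K^3/\sqrt n .$$

Let $v(z)=\ln(e^z+\tau)$ for real $z$. Then $\ln q=v(z)-\ln f(x)$ and $dC=dx\,dz/v'(z)$. We have $0\le(\ln v')'\le1$ everywhere, and $1/(1+\tau)\le v'\le1$ on $[0,\infty)$. Consequently, for $u_1<u_2$,

$$v(u_2)-v(u_1)\ge v'(u_1)(u_2-u_1),\qquad v(u_2)-v(u_1)\ge v'(u_2)\big(1-e^{u_1-u_2}\big). \tag{3.4}$$

The error in the logarithm of the price is

$$\eta(z)=\ln(\hat q/q)=v(z+h(z))-v(z),\qquad h(z)=(\omega-1)z+\frac{\omega^2z^2}{\sqrt n}-\ln\omega .$$

Consider an inversion $\xi=(x,z)$, $\xi'=(x',z')$ counted in $J_n(x',i)$. The plan ensures $\hat q(\xi)\le\hat q(\xi')$. Hence the *gap* $g=\ln q(\xi)-\ln q(\xi')$ satisfies

$$0<g\le\eta(z')-\eta(z). \tag{3.5}$$

The integrand in $J_n$ is at most $\min(g,1)$.

*Step 1: every such inversion has $z\le K$.* Suppose $z>K$. Then $z\ge\max\{z',1,\sqrt n|\omega-1|/\omega^2\}$, and so

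$$h(z)-h(z')=(z-z')\big[\omega-1+\omega^2(z+z')/\sqrt n\big]\ge0 .$$

Also $h(z)\ge0$. For $\omega\le1$ this follows from $\omega^2z/\sqrt n\ge1-\omega$, and for $\omega>1$ from $(\omega-1)z\ge\ln\omega$. Since $e^{\eta}=1+v'\cdot(e^h-1)$ and $v'$ is nondecreasing, we get $\eta(z)\ge\eta(z')$. This contradicts (3.5).

*Step 2: a crude bound.* Throughout the stage,

$$\int\min(m,1)\,dx\le2\Gamma\le2Kn,\qquad\text{so}\qquad\int\min(m,K)\,dx\le2K^2n. \tag{3.6}$$

Thus $J_n\le2(1+\tau)K^2n$. If $\varepsilon K>1/20$, multiplying this bound by $(20\varepsilon K)^3>1$ gives $J_n\lesssim(1+\tau)K^{14}/\sqrt n$, which suffices. From now on assume $\varepsilon K\le1/20$.

*Step 3: gaps are small.* We have $|\ln\omega|\le H^2/\sqrt n$ and $H^2\le K$, so $|h|,|h'|\le\varepsilon$ on $[0,K]$. On that interval,

$$|\eta'(z)|=|(1+h')\,v'(z+h)-v'(z)|\le3\varepsilon v'(z).$$

Let $z^*=\max(z,z')$. By (3.5),

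$$g\le3\varepsilon\,|v(z)-v(z')|\le3\varepsilon\,z^*v'(z^*). \tag{3.7}$$

It follows that $\ln(f(x')/f(x))=g+v(z')-v(z)$ is negative if $z>z'$, and is at most $2i$ otherwise. In either case $x\le\bar x$. Let $\bar m$ be the density at the end of the stage, or its limit if the stage never ends. By (3.6), the elements $\xi$ involved lie in a set of plane measure

$$\int_0^{\bar x}\min(\bar m,K)\,dx\le2K^2\min(n,\bar x). \tag{3.8}$$

Let $z_0\le z'$ be the effort density at $x'$ when $\xi$ is swept. Since $m$ is nonincreasing in $x$, (3.6) gives

$$z_0\le2K^2n/x'. \tag{3.9}$$

The plan also ensures $\hat q(x',z_0)\ge\hat q(\xi)$. So (3.7) applies as well to the gap $g_0$ between $\xi$ and $(x',z_0)$, and

$$v(z')-v(z_0)=g_0-g<3\varepsilon K\,v'(z^*). \tag{3.10}$$

Put $\theta=\min\{1,\ n/x'+n^{-1/2}\}$.

*Step 4: inversions with $z\le z'$.* Here $z^*=z'$. By (3.10) and the second inequality of (3.4), $z'-z_0\le6\varepsilon K$. Together with (3.9) and $z'\le K$, this gives $z'\lesssim K^4\theta$. Hence $g\lesssim\varepsilon K^4\theta$.

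Fix $\xi$, and let $z_1'<z_2'$ both give inversions of this kind. The difference of their gaps is $v(z_2')-v(z_1')$, and by (3.7) it is less than $3\varepsilon Kv'(z_1')$. Thus $z_2'-z_1'\le3\varepsilon K$, and so $\int g\,dz'\lesssim\varepsilon^2K^5\theta$.

Now integrate over $\xi$, using (3.8) and $dC\le(1+\tau)\,dx\,dz$. Up to an absolute constant, the contribution to $J_n$ is at most

$$(1+\tau)\,\varepsilon^2K^7\,\theta\min(n,\bar x). \tag{3.11}$$

*Step 5: inversions with $z>z'$.* Now (3.10) gives $z'\le z_0+3(1+\tau)\varepsilon K$. By (3.9), the possible values of $z'\in[i-1,i]$ have measure $\lesssim(1+\tau)K^4\theta$.

Fix $z'$ and $x$, and let $z_1<z_2$ both give inversions of this kind. Then $v(z_2)-v(z_1)<3\varepsilon Kv'(z_2)$, so $z_2-z_1\le6\varepsilon K$ by (3.4). Moreover $g/v'(z)\le3\varepsilon\min(\bar m(x),K)$ by (3.7). Thus

$$\int\frac{g\,dz}{v'(z)}\lesssim\varepsilon^2K\min(\bar m(x),K).$$

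Integrating over $x$ by (3.8), and then over $z'$, gives (3.11) again.

Finally, (3.11) equals $9(1+\tau)K^{13}\theta\min(1,\bar x/n)$, which is within the asserted bound. ∎

## 4. Nearly optimal search plans

### 4.1. The loss is bounded

**THEOREM 4.1.** *There is an absolute constant $c_1$ such that, in the model of §1, the self-calibrating plan satisfies*

$$E_\Omega T\le\mu(\Omega)+\tau_1+c_1\Big(\frac1{U\delta\Omega}+\tau\Big)$$

*for every target density $f$ and every $\Omega>0$. If (1.1) also holds, its mean time exceeds that of any plan, including one which knows $\Omega$, by at most $\tau_1+c_1(1/(U\delta\Omega)+\tau)$.*

*Proof.* By Proposition 1.1, it suffices to show $EI\lesssim1+\tau$ in the units of §3. The elements swept in the opening have total cost $S+\tau\Gamma_{512}$, whose mean is $\lesssim1+\tau$. Since $dP(\xi')=f(x')e^{-z'}dx'\,dz'$,

$$I\le S+\tau\Gamma_{512}+\sum_{i\ge1}e^{1-i}\int f(x')\sum_nJ_n(x',i)\,dx'.$$

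The bracket in Lemma 3.2 is not random, and $n$ runs through powers of two. Lemmas 3.1 and 3.2 therefore give

$$\sum_nEJ_n(x',i)\lesssim(1+\tau)\,i^{14}\Big(1+\ln\frac{\bar x_i(x')}{x'}\Big).$$

The logarithm may be large at individual points, but its mean is bounded whatever $f$ may be. Put $k=e^{2i}$. Since $f$ is nonincreasing,

$$\ln\frac{\bar x_i(x')}{x'}\le2i+\int_{kx'}^\infty\mathbf 1\{f(x')\le kf(x)\}\,\frac{dx}x .$$

Multiplying by $f(x')$ and reversing the order of integration, we obtain

$$\int f(x')\ln\frac{\bar x_i(x')}{x'}\,dx'\le2i+\int_0^\infty\frac1x\cdot\frac xk\cdot kf(x)\,dx=2i+1 .$$

Hence $EI\lesssim(1+\tau)\big(1+\sum_i i^{15}e^{-i}\big)\lesssim1+\tau$. ∎

### 4.2. The order cannot be improved

For a given plan, write $D(\Omega)=E_\Omega T-\mu(\Omega)$.

**THEOREM 4.2.** *Let $\tau=\tau_1=0$, and let $f$ be circular normal on the plane with variance $\sigma^2$ in each coordinate. Suppose $N=2\pi\sigma^2\delta\ge1$, and put $\varepsilon=N^{-1/2}$. There is an absolute constant $c_2>0$ such that every plan satisfies, for every $\Omega_0>0$,*

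$$D(\Omega_0)+D\big((1+\varepsilon)\Omega_0\big)\ge\frac{c_2}{U\delta\Omega_0}.$$

*Proof.* We use Le Cam's two-point method. Take $U=\delta=\Omega_0=1$. In the area coordinate, $f(x)=e^{-x/N}/N$. The plan may depend on the polar angle, so all integrals in $x$ below include an average over that angle.

For known $\Omega$, the optimal density at time $t$ is $y(x)/\Omega$, where $y(x)=(\lambda-x/N)^+$ and $N\lambda^2/2=\Omega t$. Let $m$ be the density at time $t$ in the target-free run of the given plan. Then

$$D(\Omega)\ge\int_0^\infty E_\Omega\Delta_\Omega(t)\,dt,\qquad\Delta_\Omega(t)=\int f\,(e^{-\Omega m}-e^{-y})\,dx.$$

Add to the last integrand the function $N^{-1}e^{-\lambda}(\Omega m-y)$, whose integral is nonpositive. The sum is nonnegative everywhere, so $\Delta_\Omega\ge0$. For $x<N\lambda$ the sum equals $N^{-1}e^{-\lambda}\chi(u(x))$, where

$$u=y-\Omega m,\qquad\chi(u)=e^u-1-u\gtrsim\min(u^2,1).$$

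Let $\Omega\in\{1,1+\varepsilon\}$ and $2N\le t\le3N$. Then $2\le\lambda\le4$. For $x<N$ we have $u(x)-u(x+N)=1-\Omega\,b(x)$, where $b(x)=m(x)-m(x+N)$. Therefore

$$\Delta_\Omega(t)\gtrsim\frac1N\int_0^N\min\{(1-\Omega\,b(x))^2,\,1\}\,dx. \tag{4.1}$$

The likelihood formula for a marked point process [2, §7.3] gives the relative entropy of the history up to time $t$ under $\Omega=1$, with respect to that under $\Omega=1+\varepsilon$, as

$$E_1\int_{\text{swept}}e^{-z}\,\chi\big(\ln(1+\varepsilon)-\varepsilon z\big)\,dx\,dz .$$

The integrand is at most $\varepsilon^2(1+z)^2e^{-z}\le2\varepsilon^2$, and the swept set has measure at most $3N$. So the relative entropy is at most 6. By the Bretagnolle–Huber inequality [12, Lemma 2.6], every event $B$ determined by this history has $\Pr_1B+\Pr_{1+\varepsilon}B^c\ge e^{-6}/2$.

Take $B$ to be the event that $b(x)$ lies below the midpoint of $1/(1+\varepsilon)$ and $1$. On $B$ we have $|1-b(x)|\ge\varepsilon/4$. Off $B$ we have $|1-(1+\varepsilon)b(x)|\ge\varepsilon/4$. By (4.1),

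$$E_1\Delta_1(t)+E_{1+\varepsilon}\Delta_{1+\varepsilon}(t)\gtrsim\varepsilon^2.$$

Integrating over $2N\le t\le3N$ and using $N\varepsilon^2=1$ completes the proof. ∎

## 5. Search with a prior distribution for the sweep width

Let $\Omega$ have a prior $L$, independent of the locations of the objects, with $E\Omega<\infty$ and $E\Omega^{-1}<\infty$. Let $\mu_0(\Omega)=\mu_0(1)/\Omega$ be the value of (1.3) when $\tau=0$. We consider densities $f$ for which it is finite.

Let $\mu_L$ be the least mean broad search time to contact the target among broad searches fixed in advance. Every plan in the class $\Phi$ of [11] has mean time at least $\mu_L+\tau_1$. If there are no false targets, nothing is observed before the target is contacted, and $\mu_L+\tau_1$ is the optimum over all plans.

Put $G(z)=Ee^{-\Omega z}$ and

$$\rho(L)=\frac{\Big(\int_0^\infty\sqrt{-G'(z)}\,dz\Big)^2}{4\,E\Omega^{-1}}. \tag{5.1}$$

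Minkowski's integral inequality in $L^2(L)$, applied to $\sqrt\Omega\,e^{-\Omega z/2}$, shows that $1\le\rho(L)\le\infty$, with $\rho(L)=1$ only for a degenerate prior. The numerator is a continuous form of the quantity in Arıkan's bound on guessing [1].

**THEOREM 5.1.** *For such a prior, $\sup_f\ \mu_L/E\mu_0(\Omega)=\rho(L)$. The supremum is approached by densities whose supports have finite measure.*

*Proof.* Take $U=1$. Let $X$ and $Z$ be the location and threshold of the target, so that $Z$ has the decreasing density $-G'$. Put $Y=-1/G'(Z)$ and $F(y)=\Pr\{Y>y\}$.

The ordering argument of Proposition 1.1(i) shows that the best fixed search sweeps in increasing order of $-1/(f(x)G'(z))$. Its mean time is half the expected minimum of two independent copies of $Y/f(X)$. With norms in $L^2(0,\infty)$, this says

$$\mu_L=\tfrac12\|Q\|^2,\qquad Q(r)=E\,F(rf(X)).$$

For a known sweep width $1/u$, the function $F$ becomes $\min(1,u/y)$. The corresponding function $Q_u$ has $\frac12\|Q_u\|^2=u\,\mu_0(1)$.

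We claim that $yF(y)$ is concave. It equals $y$ for $y\le1/E\Omega$. Beyond that point, writing $y=-1/G'(z)$, we have

$$\frac{d}{dy}\,\big(yF(y)\big)=G-\frac{(G')^2}{G''}\le1 .$$

The derivative of this expression in $z$ is $-G'\,[1-G'G'''/(G'')^2]$. It is nonpositive by the Cauchy–Schwarz inequality, which proves the claim.

Since also $F(\infty)=0$, there is a positive measure $\gamma$ on $(0,\infty)$ with $F(y)=\int\min(1,u/y)\,\gamma(du)$. Thus $Q=\int Q_u\,\gamma(du)$, and Minkowski's inequality gives

$$\mu_L\le\mu_0(1)\Big(\int\sqrt u\,\gamma(du)\Big)^2.$$

Moreover,

$$4\int\sqrt u\,\gamma(du)=\int_0^\infty\frac{F(y)}{\sqrt y}\,dy=2E\sqrt Y=2\int_0^\infty\sqrt{-G'}\,dz. \tag{5.2}$$

This proves $\mu_L\le\rho(L)\,E\mu_0(\Omega)$.

For the reverse inequality, let $M>1$ and $c=1/(2-2M^{-1/2})$. In the area coordinate take $f(x)=(1+x/(2c))^{-2}$ for $0<x<2c(\sqrt M-1)$, and $f=0$ elsewhere. Then $1/f(X)$ has density $cw^{-3/2}$ on $[1,M]$, and

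$$Q(r)=\frac c{\sqrt r}\int_{r/M}^{r}\frac{F(y)}{\sqrt y}\,dy .$$

Substitute $r=M^p$ with $0<p<1$. Fatou's lemma and (5.2) give

$$\liminf_{M\to\infty}\frac{\|Q\|^2}{c^2\ln M}\ge4\Big(\int_0^\infty\sqrt{-G'}\,dz\Big)^2.$$

In the same formula for $Q_1$, the integral in $y$ is at most 4, and its integral against $dr/r$ is $4\ln M$. Hence $\|Q_1\|^2\le16c^2\ln M$. Taking the ratio completes the proof. ∎

Let $\mathcal M(f,\delta)$ be the infimum, over all plans, of the mean time to find the target under the prior $L$.

**COROLLARY 5.2.** *Fix a prior as above, the rates $U$ and $\Lambda$, and any identification distributions with finite means. Then*

$$\sup_{f,\ \delta>0}\ \frac{\mathcal M(f,0)}{\mathcal M(f,\delta)}=\rho(L).$$

*Proof.* Given $\Omega$, the target-free run of a plan is independent of the target. Conditioning on that run shows that the mean broad search time is at least $\mu_0(\Omega)$. Hence $\mathcal M(f,\delta)\ge E\mu_0(\Omega)+\tau_1$. Since $\mathcal M(f,0)=\mu_L+\tau_1$, the ratio is at most $\rho(L)$.

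Conversely, let $0<\rho'<\rho(L)$. Choose $f$, with support of finite measure $V$, such that $\mu_L>\rho'E\mu_0(\Omega)$. Then choose $\delta>0$ so small that

$$\mu_L>\rho'\,(E\mu_0(\Omega)+\delta\tau V).$$

Sweeping in the order that is optimal for $\tau=0$ shows $\mu(\Omega)\le\mu_0(\Omega)+\delta\tau V$. Now replace $f(x)$ by $f(x/N)/N$ in the area coordinate. This multiplies $\mu_L$, $\mu_0$ and $V$ by $N$. The other terms of (2.1) do not change, and they have finite prior mean. For large $N$ the ratio therefore exceeds $\rho'$. ∎

As an example, take the gamma prior of [11, §5], with shape $\nu>1$ and rate $\beta$. Then $G(z)=(1+z/\beta)^{-\nu}$ and $E\Omega^{-1}=\beta/(\nu-1)$, so

$$\rho(L)=\frac{\nu}{\nu-1}.$$

Thus no constant bounds the benefit of false targets over all priors.

Let the target also be circular normal, as in that example. Formula (5.4) of [11] states that

$$\mu_L=\frac{2\pi\sigma^2\beta}{U}\,\frac{3\nu+1}{\nu(\nu-1)} .$$

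For known $\Omega$, consider the plan described in the proof of Theorem 4.2. The level $\lambda$ at which it contacts the target is a sum of two independent unit exponentials. Up to level $\lambda$ it spends $\pi\sigma^2\lambda^2/(U\Omega)$ in broad search and meets on average $2\pi\sigma^2\delta(\lambda-1+e^{-\lambda})$ false targets. Hence

$$\mu(\Omega)\le2\pi\sigma^2\Big(\frac3{U\Omega}+\frac54\,\delta\tau\Big).$$

By Theorem 4.1, the mean time of the self-calibrating plan is less than the optimum *without* false targets by at least

$$2\pi\sigma^2\Big(\frac{\beta}{U\nu(\nu-1)}-\frac54\,\delta\tau\Big)-c_1\Big(\frac{\beta}{U\delta(\nu-1)}+\tau\Big).$$

If $\delta\tau<4\beta/(5U\nu(\nu-1))$, this saving grows in proportion to $\sigma^2$. The saving over every plan in $\Phi$, including the plan (5.2) of [11], is at least as large.

## 6. Remarks

The quadratic term in (3.2) cannot simply be dropped. Delete it, and take $\tau=0$ and $\Omega=1$. Let $f=1/2$ on $(0,1)$ and $f=e^{-k}/2$ on $(1,1+e^k)$. With a positive probability that does not depend on $k$, the interval $(0,1)$ contains no false target and $1024<\Gamma_{512}<1536$.

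On that event $S$ is bounded, and (3.1) gives $\omega_{512}\le1/2$. The plan then sweeps $(0,1)$ to density at least $2k$ before adding effort elsewhere. For large $k$, the elements with $x<1$ and $k+3\le z\le2k$ form inversions with those having $\sqrt S<x'<e^k$ and $1\le z'\le2$. Each has gap at least 1, so $EI\gtrsim k$. By Proposition 1.1(i), the loss is unbounded in $k$.

Our value of $c_1$ is very large, and the number 512 was chosen only to make Lemma 3.1 easy. Theorem 4.1 settles the order of the loss but is not a numerical guarantee for a small search. We do not know whether the term $c_1\tau$ is necessary.

The results do not cover an unknown or spatially varying false target density, or detection functions other than the exponential. When (1.1) fails, as under the diminishing returns to investigation of [11, §4.1], the bound (2.1) still holds. We have not compared the plan with plans that interrupt investigations in that case.
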